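# Minimax Regret Rates for Learning with Polynomial Features in a Fixed Number of Variables: Stochastic Costs and Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit problem with polynomial costs, such as dynamic pricing, can be treated as a linear bandit and explored with a barycentric spanner. We determine how small the worst case regret can be made, by this or any other method. The costs have total degree at most $n$ in a fixed number $k$ of variables and are bounded by 1 on a box, and the horizon is $T\ge n^k$. For a fixed cost observed in 1-subgaussian noise, we show that the minimax regret has order $\sqrt{n^kT}$, with no logarithmic factor. Against an adaptive adversary, and for $n\ge2$, we show that the minimax pseudo-regret has order $\sqrt{n^kT\ln(eT/n^k)}$. The implied constants depend only on $k$. For a single variable the rates are thus $\sqrt{nT}$ and $\sqrt{nT\ln(eT/n)}$, up to absolute constants. The adversarial lower bound uses the Lagrange polynomials of a barycentric spanner to hide of the order of $n^k$ new bits at each of logarithmically many scales. The stochastic upper bound rests on a covering theorem for least squares errors that holds for every nonsingular design.

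## Introduction

### Background

In a bandit problem, a learner repeatedly makes a decision and sees only the cost of that decision. If the cost is a polynomial of degree $n$ in a scalar $p$, then it is linear in the feature vector $[1,p,\dots,p^n]^{\mathrm T}$, and algorithms for linear bandits apply. Many of these need an exploration basis, such as the barycentric spanner of Awerbuch and Kleinberg (2008).

Amballa, Gupta, and Bhat (2021) characterized the barycentric spanner of these features and showed how to compute it. They observed empirically that it lowers the regret of Thompson sampling in dynamic pricing. They also noted that it makes adversarial algorithms available for polynomial costs, and proposed pricing several products as future work. This leaves the question of how much regret a better basis, or a better algorithm, could save.

### Known Regret Bounds

Consider one variable first. Bounds for general decision sets, such as that of Dani, Hayes, and Kakade (2008), give regret $n\sqrt T$ up to logarithms. It is better to restrict the decisions to a fine grid. Phased elimination (Lattimore and Szepesvári 2020, Chapter 22) then gives $O(\sqrt{nT\ln T})$ in the stochastic setting, and the algorithm of Bubeck, Cesa-Bianchi, and Kakade (2012) gives the same against an adversary. In the other direction, the argument of Auer et al. (2002) for finitely many arms adapts to give $\Omega(\sqrt{nT})$. For $k$ variables, $n^k$ takes the place of $n$. We know of no sharper bounds that are uniform in the degree.

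### Logarithmic Factors

Gaps of this kind have been closed in related problems, with differing outcomes. Audibert and Bubeck (2009) removed the logarithm for finitely many arms, in both settings. Li, Wang, and Zhou (2019) used a multistage construction to show that a factor $\sqrt{\ln T}$ is necessary in linear bandits whose decision set changes over time.

For convex costs on an interval, Gao and Gao (2026) obtained the rates $\sqrt T$ in the stochastic case and $\sqrt{T\ln(2T)}$ in the adversarial case, as reported by He and Zhang (2026). A logarithmic separation between the two settings is therefore not new in itself. That result involves no degree, however, and does not cover costs with many local minima.

For $K$ arms and $N$ experts, Chase, Ito, and Mehalel (2025) matched the upper bound $\sqrt{KT\ln(N/K)}$ of Kale (2014). Like us, they use an adaptive adversary to make the learner face many subproblems at once. Their adversary can redraw the advice and set the cost of each arm separately. Ours has a fixed decision set, and must fit all subproblems into one bounded polynomial.

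### Present Work

We close the gap in both settings. The following results hold for bounded costs on a box and $T\ge n^k$, with constants depending only on $k$.

1. For $n\ge2$, we construct an adaptive adversary that forces pseudo-regret of order $\sqrt{n^kT\ln(eT/n^k)}$ on every learner. The logarithm thus multiplies the full number of features.
2. We match this bound with a learner that explores on the barycentric spanner, or on its $k$-fold product.
3. For stochastic costs with 1-subgaussian noise, we give an algorithm with regret of order $\sqrt{n^kT}$, which is optimal. It does not need to know $T$.

The first and third items are the main contributions. The second item and the stochastic lower bound adapt known methods.

## Minimax Regret

### Notations and Definitions

An affine change of variables reduces any box to $Q=[-1,1]^k$. Let $f(p)\in\mathbb R^d$ list the monomials in $p\in Q$ of total degree at most $n$, and put $\nu=n^k$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm on $Q$. Let $\mathcal G$ be the set of polynomials $g$ of total degree at most $n$ with $\|g\|\le1$. A random variable $X$ is $\sigma$-subgaussian if $\mathbb Ee^{tX}\le e^{\sigma^2t^2/2}$ for all real $t$.

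In round $t$, a possibly randomized learner chooses $p_t\in Q$ and observes a number $y_t$.

In the *stochastic setting*, $y_t=g(p_t)+\epsilon_t$ for an unknown $g\in\mathcal G$. The noise is drawn afresh from a 1-subgaussian distribution that may depend on $p_t$. The regret is $\mathbb E\sum_{t\le T}[g(p_t)-\min_Qg]$.

In the *adversarial setting*, $y_t=g_t(p_t)$. The adversary is *adaptive*: it chooses $g_t\in\mathcal G$ using $p_1,\dots,p_{t-1}$ and private randomness. As in Bubeck, Cesa-Bianchi, and Kakade (2012), we measure the *pseudo-regret*
$$\max_{p\in Q}\ \mathbb E\sum_{t\le T}[g_t(p_t)-g_t(p)].$$

Let $R^{\rm sto}(n,T)$ and $R^{\rm adv}(n,T)$ denote the infimum over learners of the worst case value of these two quantities.

Finally, let $-1=x_0<\dots<x_r=1$ be the points that give the barycentric spanner of the univariate features of degree $r\ge1$. Let $l_0,\dots,l_r$ be their Lagrange polynomials. By Theorem 1 of Amballa, Gupta, and Bhat (2021), these points exist and satisfy
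$$l_i'(x_i)=\sum_{j\ne i}\frac1{x_i-x_j}=0,\qquad 0<i<r.\tag{1}$$
They are the classical Gauss–Lobatto points. We write $S=\{x_0,\dots,x_n\}^k$ for the product grid obtained with $r=n$.

### Main Results

All proofs are in the supplementary material.

**Theorem 1.** *For each $k\ge1$ there are constants $c_k,C_k>0$ such that the following hold whenever $T\ge\nu=n^k$.*

1. *If $n\ge1$, then*
$$c_k\sqrt{\nu T}\le R^{\rm sto}(n,T)\le C_k\sqrt{\nu T}.$$
2. *If $n\ge2$, then*
$$c_k\sqrt{\nu T\ln(eT/\nu)}\le R^{\rm adv}(n,T)\le C_k\sqrt{\nu T\ln(eT/\nu)}.$$

Two geometric facts underlie the theorem. The first is used for the stochastic upper bound. Its constants do not depend on the matrix $V$, however badly conditioned $V$ may be.

**Proposition 1.** *There are an integer $A$ and a number $\beta\ge4$, depending only on $k$, with the following property. Let $V\in\mathbb R^{d\times d}$ be positive definite, and put $u(p)=V^{-1/2}f(p)/|V^{-1/2}f(p)|$. Then $Q$ is the union of at most $A\nu$ nonempty compact sets $J$, each satisfying*

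1. *$|u(p)-u(q)|\le1/10$ for all $p,q\in J$;*
2. *$\mathbb E\max_{p\in J}(u(p)^{\mathrm T}\zeta)^2\le\beta^2/8$ for every random vector $\zeta$ such that $x^{\mathrm T}\zeta$ is $|x|$-subgaussian for all $x\in\mathbb R^d$.*

The second fact is used for both lower bounds.

**Proposition 2.** *Let $n\ge2$ and $m=(\lfloor n/(20k)\rfloor+1)^k$, so that $\nu/(20k)^k\le m\le\nu$. There are polynomials $\psi_1,\dots,\psi_m,W$ of degree at most $n/2$ and line segments $I_1,\dots,I_m\subseteq Q$ such that*

1. *$\psi_i\ge0$ and $\sum_i\psi_i\le1$ on $Q$, and $\|\psi_i\|=\|W\|=1$;*
2. *on $I_i$, we have $\psi_i\ge0.9$, and $W$ takes both of the values $1$ and $-1$.*

### Discussion

For $k=1$, Theorem 1 gives the limits of both uses of the spanner proposed by Amballa, Gupta, and Bhat (2021). In pricing with unit noise, no initialization of Thompson sampling, and no other policy, has worst case regret of smaller order than $\sqrt{nT}$. This order is attainable. Against an adaptive adversary, no exploration basis improves on the spanner by more than a constant factor. The condition $n\ge2$ is needed, because affine costs reduce to a bandit problem on the $2^k$ vertices of $Q$.

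For $k=1$, Proposition 1 also has a simple explanation. The length of the spherical curve $u$ is $\pi$ times the expected number of zeros of $u(p)^{\mathrm T}\zeta$ for a standard Gaussian vector $\zeta$ (Edelman and Kostlan 1995). These are zeros of a polynomial of degree at most $n$, so the length is at most $\pi n$. One may then cut the curve into $32n$ arcs of equal length. For general $k$, we replace length by the volume of a complex variety.

## Dynamic Pricing: Stochastic Setting

### Designs and Their Errors

The stochastic setting describes the pricing of $k$ products, with $-g$ as the normalized expected revenue. A *design* is a finite multiset $X$ of points of $Q$ that contains $S$. Put
$$V=\sum_{p\in X}f(p)f(p)^{\mathrm T},\qquad s(p)=|V^{-1/2}f(p)|.$$
If each element of $X$ is observed once, the least squares estimate $\hat g$ satisfies
$$\hat g(p)-g(p)=s(p)\,u(p)^{\mathrm T}\zeta,\qquad \zeta=V^{-1/2}\sum_{q\in X}f(q)\epsilon_q.\tag{2}$$
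Since $\sum_{q\in X}(x^{\mathrm T}V^{-1/2}f(q))^2=|x|^2$, the vector $\zeta$ meets the condition in Proposition 1. On each set of the cover, the error is therefore typically a constant multiple of $s$.

### A Refinement Algorithm

Standard analyses incur a logarithm by requiring all confidence intervals to hold together. Algorithm 1 needs them only on the set that contains the optimum, and only with constant probability. It leaves comparisons between sets to the MOSS algorithm of Audibert and Bubeck (2009). It never discards a price, so it recovers from stages in which an interval fails.

**Algorithm 1** (Design refinement)

**Input:** $n$ and $k$. Take $A,\beta$ from Proposition 1, and set $K=A\nu+1$.

**Initialization:** Set $X_0=S$, and choose any $c_0\in Q$.

**For** stage $j=0,1,2,\dots$ **do**

- *Learning.* Play each element of $X_j$ once, and compute $\hat g_j$ from these observations alone. Let $s_j$ be the function $s$ for $X_j$, and let $\mathcal J_j$ be the cover given by Proposition 1.
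- *Selection.* In each $J\in\mathcal J_j$, take a minimizer of $\hat g_j+\beta s_j$. Run a fresh copy of MOSS for $K4^j$ rounds, with these points and $c_j$ as arms. Let $v_j$ be the average observation in this run. Let $c_{j+1}$ be the point played in a uniformly random round of it.
- *Refinement.* Call $q$ *eligible* if $s_j(q)\ge2^{-j}$ and $\hat g_j(q)\le v_j+\beta s_j(q)$. From each $J\in\mathcal J_j$ that has an eligible point, choose one such point $q$, and add $\lceil100/s_j(q)^2\rceil$ copies of it to the design. The result is $X_{j+1}$.

**Proposition 3.** *In the stochastic setting, Algorithm 1 has regret $O_k(\sqrt{\nu T})$ for every $T\ge\nu$.*

## Polynomial Costs: Adversarial Setting

### The Adversary

Lower bounds for quadratic costs exploit a decision at which observations are uninformative, so that every informative decision is costly (Broder and Rusmevichientong 2012; Shamir 2013; Keskin and Zeevi 2014). We let the zero set of a polynomial $U_j$ play this role. In each phase we move this set at $m$ places at once, and then magnify it.

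Let $n\ge2$ and $T\ge\nu$, and take $m,\psi_i,W$ from Proposition 2. Set
$$L=1+\Big\lfloor\tfrac1{11}\ln(T/\nu)\Big\rfloor,\qquad N=\lfloor T/L\rfloor,\qquad\lambda=\sqrt{\frac m{12000N}}.$$
There are $L$ phases of $N$ rounds each, and any remaining rounds have zero cost.

Before play, the adversary draws $b_1,\dots,b_L$ independently and uniformly from $\{-1,1\}^m$. For $x\in[-1,1]^m$ write $B^x=\sum_ix_i\psi_i$, so that $\|B^x\|\le1$. Define
$$U_1=2W,\qquad U_{j+1}=11\,(U_j-B^{b_j}).\tag{3}$$
This recursion does not increase the degree.

Let $\xi_1,\xi_2,\dots$ be independent scalars with density $\varphi(y)=2\cos^2(\pi y)$ on $[-\frac12,\frac12]$, and zero elsewhere. In round $t$ of phase $j$, the cost is
$$g_t=h_t^{b_j}+\xi_t,\qquad\text{where}\quad h_t^x=\lambda\Big[\tfrac1{10}U_j^2-U_j\,\big(B^x-B^{\hat b_t}\big)\Big].\tag{4}$$
Here $\hat b_t$ is the mean of the distribution on $\{-1,1\}^m$ that gives $x$ a weight proportional to
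$$\prod_{s}\varphi\big(y_s-h_s^x(p_s)\big).\tag{5}$$
The product runs over the earlier rounds of the current phase. The adversary can compute it from the past decisions and its own choices, without knowing the learner's algorithm.

The vector $\hat b_t$ is the posterior mean of $b_j$. Subtracting it in (4) removes the profit from whatever the learner has found out. A learner who concentrates on a few of the $m$ places thus gains nothing there, while the other places remain profitable for a fixed decision. This is the only use of adaptivity.

**Proposition 4.** *Let $n\ge2$ and $T\ge\nu$. The costs (4) belong to $\mathcal G$. For every learner, some fixed choice of $b_1,\dots,b_L$ forces pseudo-regret at least $\sqrt{mLT/2}\,/550$.*

### A Matching Learner

For the upper bound we combine the usual linear cost estimator with a Tsallis regularizer (Audibert and Bubeck 2009). The exponent is tuned in the manner of Kale (2014).

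Put $\Lambda=\ln(eT/\nu)$, $\bar d=|S|=(n+1)^k$ and $M=\lceil nT/\nu\rceil$. The learner plays in the finite set
$$G=S\cup\{\cos(i\pi/M):0\le i\le M\}^k,$$
with parameters
$$\alpha=\frac1{2k\Lambda},\qquad\gamma=\frac12\sqrt{\frac{\nu\Lambda}T},\qquad\eta=\frac{\gamma}{2\bar d^{\,1-\alpha}}.$$
Both $\alpha$ and $\gamma$ lie in $(0,\frac12]$. In round $t$, let $w_t$ be the probability vector on $G$ that minimizes
$$\eta\sum_{s<t}\langle w,\tilde g_s\rangle+F(w),\qquad F(w)=-\frac1{\alpha(1-\alpha)}\sum_{a\in G}w(a)^{1-\alpha}.$$
The learner draws $p_t$ from $\pi_t=(1-\gamma)w_t+\gamma\,\mathrm{Unif}(S)$, and sets
$$\Sigma_t=\sum_{a\in G}\pi_t(a)f(a)f(a)^{\mathrm T},\qquad\tilde g_t(a)=y_t\,f(a)^{\mathrm T}\Sigma_t^{-1}f(p_t).$$

**Proposition 5.** *For $T\ge\nu$, this learner has pseudo-regret $O_k(\sqrt{\nu T\Lambda})$ against every adaptive adversary.*

## Conclusions

For bounded polynomial costs in a fixed number of variables, we have determined the order of the minimax regret jointly in the degree and the horizon. The logarithm in the known upper bounds disappears for stochastic costs. Against an adaptive adversary and for $n\ge2$, it is necessary in the form $\ln(eT/n^k)$.

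Our constants are large, and we make no claim about practical performance. We have not determined the best dependence on $k$. Nor have we determined the joint rate against an oblivious adversary, who fixes all costs in advance. Proposition 5 applies to that case, but Proposition 4 does not.

## References

Amballa, C.; Gupta, M. K.; and Bhat, S. P. 2021. Computing an efficient exploration basis for learning with univariate polynomial features. In *AAAI*.

Audibert, J.-Y.; and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. In *COLT*.

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1): 48–77.

Awerbuch, B.; and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74(1): 97–114.

Broder, J.; and Rusmevichientong, P. 2012. Dynamic pricing under a general parametric choice model. *Operations Research* 60(4): 965–980.

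Bubeck, S.; Cesa-Bianchi, N.; and Kakade, S. M. 2012. Towards minimax policies for online linear optimization with bandit feedback. In *COLT*.

Chase, Z.; Ito, S.; and Mehalel, I. 2025. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.

Chirka, E. M. 1989. *Complex Analytic Sets*. Kluwer.

Dani, V.; Hayes, T. P.; and Kakade, S. M. 2008. Stochastic linear optimization under bandit feedback. In *COLT*.

Edelman, A.; and Kostlan, E. 1995. How many zeros of a random polynomial are real? *Bulletin of the AMS* 32(1): 1–37.

Fejér, L. 1932. Bestimmung derjenigen Abszissen eines Intervalles, für welche die Quadratsumme der Grundfunktionen der Lagrangeschen Interpolation im Intervalle ein möglichst kleines Maximum besitzt. *Annali della Scuola Normale Superiore di Pisa* 1(3): 263–276.

Gao and Gao. 2026. Cited through Section 2.3 of He and Zhang (2026).

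Gromov, M. 2003. On the entropy of holomorphic maps. *L'Enseignement Mathématique* 49: 217–235.

Harris, J. 1992. *Algebraic Geometry: A First Course*. Springer.

He, L.; and Zhang, L. 2026. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942.

Kale, S. 2014. Multiarmed bandits with limited expert advice. In *COLT*.

Keskin, N. B.; and Zeevi, A. 2014. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* 62(5): 1142–1167.

Lattimore, T.; and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Li, Y.; Wang, Y.; and Zhou, Y. 2019. Nearly minimax-optimal regret for linearly parameterized bandits. In *COLT*.

Shamir, O. 2013. On the complexity of bandit and derivative-free stochastic convex optimization. In *COLT*.

## Supplementary Material

### Proofs

We use Bernstein's inequality: a trigonometric polynomial of degree $r$ that is bounded by 1 has derivative bounded by $r$. We also need the following lemma. Its first assertion is due to Fejér (1932).

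**Lemma 1.** *We have $\sum_{i=0}^rl_i^2\le1$ on $[-1,1]$. Consequently $V_S=\sum_{a\in S}f(a)f(a)^{\mathrm T}$ is positive definite, and $f(p)^{\mathrm T}V_S^{-1}f(p)\le1$ on $Q$.*

*Proof.* The polynomial $\sum_il_i^2-1$ has degree $2r$ and a positive leading coefficient. It vanishes at $\pm1$, and by (1) it has a double zero at each interior node. It is therefore a positive multiple of $(x^2-1)\prod_{0<i<r}(x-x_i)^2$, which is nonpositive on $[-1,1]$.

Interpolating in each variable gives $f(p)=\sum_{a\in S}l_a(p)f(a)$. Here each $l_a$ is a product of univariate Lagrange polynomials, so $\sum_al_a(p)^2\le1$. By Cauchy–Schwarz, $(x^{\mathrm T}f(p))^2\le x^{\mathrm T}V_Sx$ for all $x\in\mathbb R^d$ and $p\in Q$. Both remaining assertions follow. □

**Proof of Theorem 1.** The upper bounds are Propositions 3 and 5. The adversarial lower bound follows from Proposition 4, since $m\ge\nu/(20k)^k$ and $L\ge\frac1{12}\ln(eT/\nu)$.

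For the stochastic lower bound we follow Auer et al. (2002). If $n\ge20k$, take $\psi_1,\dots,\psi_m$ from Proposition 2. Otherwise take $m=2$ and the functions $(1\pm p^{(1)})/2$, where $p^{(1)}$ is the first coordinate of $p$. In both cases $\max\{2,\nu/(20k)^k\}\le m\le2T$.

Let $\delta=\frac12\sqrt{m/T}\le1$, and use standard Gaussian noise. Let $P_0$ and $P_i$ be the laws of the history under $g=0$ and $g=-\delta\psi_i$. Put $H_i=\sum_{t\le T}\psi_i(p_t)\in[0,T]$. Some $i$ satisfies $\mathbb E_0H_i\le T/m$, and for this $i$,
$$\mathrm{KL}(P_0\|P_i)=\tfrac12\delta^2\,\mathbb E_0\sum_t\psi_i(p_t)^2\le\tfrac18.$$
Pinsker's inequality gives $\mathbb E_iH_i\le T/m+T/4\le3T/4$. The regret under $P_i$ is $\delta(T-\mathbb E_iH_i)\ge\sqrt{mT}/8$. □

**Proof of Proposition 1.** We first bound covering numbers by a volume argument of the kind used by Gromov (2003). It needs two classical facts.

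- The vectors of all monomials of degree exactly $n$ in $k+1$ complex variables form an irreducible algebraic cone in $\mathbb C^d$, the Veronese cone. It has dimension $k+1$ and degree $n^k$ (Harris 1992, Lecture 18).
- Let $Y\subseteq\mathbb C^d$ be an algebraic cone of pure dimension $\ell$ and degree $D$. Normalize $2\ell$-dimensional volume so that the unit ball of $\mathbb C^\ell$ has volume 1. Then the part of $Y$ in an open ball of radius $R$ has volume $DR^{2\ell}$ if the center is $0$. It has volume at least $R^{2\ell}$ if the center is any point of $Y$. The latter statement is Lelong's inequality (Chirka 1989, §15).

Let $Y$ be the image of the Veronese cone under $V^{-1/2}$. An invertible linear map preserves dimension and degree, and $Y$ contains $u(Q)$. Put $a=2k+2$, and let $0<\rho\le1$.

If points of $u(Q)$ are at least $\rho$ apart, then the open balls of radius $\rho/2$ around them are disjoint. They all lie in the ball of radius $1+\rho/2$ around $0$. Comparing volumes shows that there are at most $\nu(3/\rho)^a$ such points. Hence $u(Q)$ contains a $\rho$-net of at most this size.

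*A forest of nets.* Let $\rho_i=2^{-i}/40$, and choose $i_0$ with $\rho_{i_0}\sqrt d\le1$. For $0\le i\le i_0$, take a $\rho_i$-net with at most $120^a\nu2^{ai}$ points, and call these the nodes of level $i$. Give each node of level $i\ge1$ a parent of level $i-1$ within distance $\rho_{i-1}$. The nodes of level $i_0$ are the leaves. Delete the nodes that have no leaf below them, and order the leaves so that those below any given node are consecutive.

*Cutting the forest.* For each level $i$, cut the sequence of leaves after the last leaf of every $2^{(a+1)i}$-th node of that level. Level $i$ contributes at most $120^a\nu2^{-i}$ cuts, and level 0 cuts after every root. So there are at most $A\nu$ blocks, where $A=2\cdot120^a$. The leaves of one block have a common root, and have at most $2^{(a+1)i}$ ancestors at level $i$.

For each block, let $J$ consist of those $p$ for which $u(p)$ is within $\rho_{i_0}$ of a leaf of the block. These sets are nonempty and compact, and they cover $Q$. For $p\in J$, the distance from $u(p)$ to the root is at most $\sum_i\rho_i\le1/20$. This proves statement 1.

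*Chaining.* Write $u(p)$ as the sum of the root, the increments along the path to a leaf, and a remainder of norm at most $\rho_{i_0}$. The maximum absolute value of $N$ variables that are $\sigma$-subgaussian has $L_2$ norm at most $2\sigma\sqrt{\ln(2N)}$. Also $\mathbb E|\zeta|^2\le d$. The $L_2$ norm of $\max_J|u^{\mathrm T}\zeta|$ is therefore at most
$$1+\sum_{i\ge1}2\rho_{i-1}\sqrt{((a+1)i+1)\ln2}+1.$$
This is finite and depends only on $k$, which proves statement 2 for a suitable $\beta$. □

**Proof of Proposition 2.** Let $r=\lfloor n/(20k)\rfloor$. If $r=0$, take $\psi_1=1$ and $W=p^{(1)}$, and let $I_1$ be an edge of $Q$ in the first coordinate direction.

If $r\ge1$, index the polynomials by $i\in\{0,\dots,r\}^k$, and put
$$\psi_i(p)=\prod_{j=1}^kl_{i_j}(p^{(j)})^2.$$
Let $W$ be the Chebyshev polynomial of degree $10r$ in $p^{(1)}$, so that $W=\cos(10r\theta)$ when $p^{(1)}=\cos\theta$. The degrees $2kr$ and $10r$ are at most $n/2$, and statement 1 follows from Lemma 1.

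Write $x_{i_1}=\cos\theta_0$ with $\theta_0\in[0,\pi]$. The trigonometric polynomial $l_{i_1}(\cos\theta)$ is bounded by 1 and attains this maximum at $\theta_0$. Applying Bernstein's inequality twice gives
$$l_{i_1}(\cos\theta)\ge1-r^2(\theta-\theta_0)^2/2.$$
Choose an interval in $[0,\pi]$ that contains $\theta_0$ and whose ends are consecutive multiples of $\pi/(10r)$. Define $I_i$ by letting $\theta$ range over this interval and fixing $p^{(j)}=x_{i_j}$ for $j\ge2$. Then $\psi_i\ge1-\pi^2/100>0.9$ on $I_i$, and $W$ takes the values $1$ and $-1$ at its ends. □

### Proof of Proposition 3

Fix a minimizer $p^*$ of $g$. Put $\Delta(p)=g(p)-g(p^*)\in[0,2]$ and $\delta_j=2^{-j}$. Let $\mathbb E_j$ denote expectation given everything before stage $j$. This information determines $X_j$, $s_j$, $\mathcal J_j$ and $c_j$, and we use it to fix a set $J^*\in\mathcal J_j$ containing $p^*$. By Lemma 1, $s_{j+1}\le s_j\le1$.

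In stage $j$, put $Z_J=\max_J|\hat g_j-g|/s_j$. By (2) and Proposition 1,
$$\mathbb E_jZ_J^2\le\beta^2/8.\tag{6}$$
Let $\bar\epsilon_j$ be the average noise in the MOSS run. Given everything before that run, it has mean zero and second moment at most $1/(K4^j)\le\delta_j^2$.

*Step 1: the error at the optimum.* Suppose that copies of a point $q\in J^*$ are added. Let $V$ and $V'$ be the matrices of $X_j$ and $X_{j+1}$, and define $u$ from $V$. Then
$$V^{-1/2}V'V^{-1/2}\succeq H:=I+100\,u(q)u(q)^{\mathrm T}.$$
Therefore
$$\frac{s_{j+1}(p^*)}{s_j(p^*)}\le|H^{-1/2}u(p^*)|\le|H^{-1/2}u(q)|+|u(p^*)-u(q)|\le\frac1{\sqrt{101}}+\frac1{10}\le\frac15.$$

Now assume $s_j(p^*)\ge\delta_j$. Since $v_j\ge g(p^*)+\bar\epsilon_j$, we have
$$\hat g_j(p^*)-v_j\le[\hat g_j(p^*)-g(p^*)]-\bar\epsilon_j.$$
The two terms on the right are uncorrelated, so their difference has conditional second moment at most $2s_j(p^*)^2$. Hence $p^*$ is eligible with conditional probability at least $1-2/\beta^2\ge7/8$. When it is eligible, copies of some point of $J^*$ are added. It follows that
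$$\mathbb E_js_{j+1}(p^*)\le\big(\tfrac15+\tfrac18\big)s_j(p^*)\le\tfrac13s_j(p^*).$$

If instead $s_j(p^*)<\delta_j$, then $s_{j+1}(p^*)<\delta_j$. In either case $\mathbb E_js_{j+1}(p^*)\le s_j(p^*)/3+\delta_j$, and induction gives
$$\mathbb Es_j(p^*)\le6\delta_j.\tag{7}$$

*Step 2: the cost of selection.* Let $a$ be the arm chosen in $J^*$. If $Z_{J^*}\le\beta$, then
$$g(a)\le\hat g_j(a)+\beta s_j(a)\le\hat g_j(p^*)+\beta s_j(p^*)\le g(p^*)+2\beta s_j(p^*).$$
By (6), the opposite event has conditional probability at most $1/8$, and on it the arm $c_j$ is still available. Put $e_j=\mathbb E\Delta(c_j)$. By (7), the least value of $\Delta$ among the arms has expectation at most $12\beta\delta_j+e_j/8$.

On at most $K$ arms with 1-subgaussian noise, MOSS has regret over $N$ rounds of at most $39\sqrt{KN}$ plus the sum of the gaps (Lattimore and Szepesvári 2020, Theorem 9.1). With $N=K4^j$ and gaps at most 2, this is at most $41\delta_j$ per round. Since $e_{j+1}$ is the expected average of $\Delta$ over the run,
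$$e_{j+1}\le(12\beta+41)\delta_j+e_j/8.$$
Induction gives $e_j\le C\delta_j$ with $C=3(12\beta+41)$. The run therefore contributes at most $CK2^j$ to the regret. Moreover,
$$\mathbb E\,(v_j-g(p^*))_+\le e_{j+1}+\mathbb E|\bar\epsilon_j|\le(C+1)\delta_j.\tag{8}$$

*Step 3: the cost of learning.* An eligible point $q\in J$ satisfies
$$\Delta(q)\le(v_j-g(p^*))_++(\beta+Z_J)s_j(q).$$
At most $101/s_j(q)^2$ copies of it are added, and $s_j(q)\ge\delta_j$. The sum of $\Delta$ over these copies is thus at most
$$101\big[4^j(v_j-g(p^*))_++2^j(\beta+Z_J)\big].$$
This bound is nonnegative and does not involve $q$. By (6) and (8), its sum over $J\in\mathcal J_j$ has expectation at most $C'K2^j$, where $C'=101(C+1+2\beta)$. Summing over the earlier stages gives
$$\mathbb E\sum_{p\in X_j}\Delta(p)\le2|S|+C'K2^j.$$

*Step 4: summation.* Since $|S|\le2^k\nu$, stage $j$ contributes $O_k(\nu2^j)$ to the regret. Let $j^*\ge0$ be least with $K4^{j^*}\ge T$. The first $T$ rounds lie in stages $0,\dots,j^*$, and $\Delta\ge0$. The regret is therefore $O_k(\nu2^{j^*})$. Finally, $2^{j^*}\le\max\{1,2\sqrt{T/K}\}\le2\sqrt{T/\nu}$. □

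### Proof of Proposition 4

We first show that the bounded noise $\xi$ hides a small signal about as well as Gaussian noise does. Here $\mathcal I$ denotes mutual information.

**Lemma 2.** *Let $\xi$ have density $\varphi$, and let $X$ be independent of $\xi$ with $|X|\le\tau\le\frac12$. Then $\mathcal I(X;X+\xi)\le200\tau^2$.*

*Proof.* Assume $\tau>0$, and let $c=\sqrt2\pi\tau$. Put $\mu=\varphi+c^2$ on $[-1,1]$, so that $\mu/(1+2c^2)$ is a density there. For $|x|\le\tau$, the density $\varphi_x=\varphi(\cdot-x)$ is supported in $[-1,1]$.

The function $\sqrt\varphi$ is $\sqrt2\pi$-Lipschitz on $\mathbb R$, so $|\sqrt{\varphi_x}-\sqrt\varphi|\le c$. Hence
$$|\varphi_x-\mu|\le2c\sqrt\varphi+c^2\le c\sqrt{5\mu}.$$
Using $\ln z\le z-1$ and $\int_{-1}^1(\varphi_x-\mu)=-2c^2$, we obtain
$$\mathrm{KL}\Big(\varphi_x\,\Big\|\,\frac\mu{1+2c^2}\Big)\le2c^2+\int_{-1}^1\frac{\varphi_x(\varphi_x-\mu)}\mu=\int_{-1}^1\frac{(\varphi_x-\mu)^2}\mu\le10c^2\le200\tau^2.$$
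The mutual information is at most the mean divergence of the conditional laws from any fixed law, and the lemma follows. □

*Proof of Proposition 4.*

*Step 1: the costs are admissible.* Unrolling (3) gives
$$U_j=11^{j-1}\Big(2W-\sum_{l<j}11^{1-l}B^{b_l}\Big),\tag{9}$$
where the sum has norm at most $1.1$. So $U_j$ has degree at most $n/2$, and $\|U_j\|\le4\cdot11^{j-1}$. Consequently $h_t^x$ has degree at most $n$. For $j\le L$, both $\|h_t^x\|$ and $\lambda\|U_j\|$ are at most $10\lambda\,121^{L-1}$.

Since $L\le T$, we have $N\ge T/(2L)$, and so $\lambda\le\frac1{77}\sqrt{L\nu/T}$. Also
$$\sqrt L\,121^{L-1}\le(121\sqrt2)^{L-1}\le e^{5.5(L-1)}\le\sqrt{T/\nu}.$$
Thus $10\lambda\,121^{L-1}\le10/77<\frac12$, and $g_t\in\mathcal G$.

*Step 2: the comparators.* By (9) and Proposition 2, $U_{L+1}$ changes sign on each segment $I_i$. Choose a zero $z_i\in I_i$, depending only on $b_1,\dots,b_L$. Running (3) backwards from $U_{L+1}(z_i)=0$ gives
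$$U_j(z_i)=\sum_{l=j}^L11^{j-l}B^{b_l}(z_i).$$
At $z_i$ we therefore have $|U_j|\le1.1$ and $|U_j-B^{b_j}|\le0.1$.

At the same point, $\psi_i\ge0.9$ and the other $\psi$'s sum to at most $0.1$. Hence
$$b_{j,i}B^{b_j}\ge0.8,\qquad b_{j,i}U_j\ge0.7,\qquad|B^{\hat b_t}|\le|\hat b_{t,i}|+0.1.$$
Using $1.1|x|\le0.11+2.75x^2$, we find for every round $t$ of phase $j$ that
$$\frac{h_t^{b_j}(z_i)}\lambda\le0.121-0.56+1.1\,(|\hat b_{t,i}|+0.1)\le-\frac15+3\hat b_{t,i}^2.\tag{10}$$
The same points $z_1,\dots,z_m$ serve in all phases.

*Step 3: the learner's cost.* Fix a phase $j$. For $t$ in this phase, let $\mathcal F_t$ be generated by the learner's random seed, $b_1,\dots,b_{j-1}$ and $y_1,\dots,y_{t-1}$. It determines $U_j$, $\hat b_t$ and $p_1,\dots,p_t$.

In the first round of the phase, $b_j$ is uniform and independent of $\mathcal F_t$. By Bayes' rule, its conditional law given $\mathcal F_t$ in every round of the phase is (5). Hence $\mathbb E[b_j\mid\mathcal F_t]=\hat b_t$, and the second term of $h_t^{b_j}(p_t)$ has mean zero. With sums over the rounds of the phase,
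$$\mathbb E\sum_th_t^{b_j}(p_t)=\frac{\lambda\Gamma}{10},\qquad\text{where}\quad\Gamma=\mathbb E\sum_tU_j(p_t)^2.\tag{11}$$

*Step 4: the learner's information.* Given $\mathcal F_s$, the observation $y_s$ equals a known constant plus $-\lambda U_j(p_s)B^{b_j}(p_s)+\xi_s$. Apply Lemma 2 conditionally, with $\tau=\lambda|U_j(p_s)|\le\frac12$. The chain rule then gives $\mathcal I(b_j;\mathcal F_t)\le200\lambda^2\Gamma$ throughout the phase.

This information is the mean divergence of the posterior (5) from the uniform law. By subadditivity of entropy, that divergence is at least the sum of the divergences of the $m$ marginals. By Pinsker's inequality, this sum is at least $|\hat b_t|^2/2$. Therefore
$$\mathbb E|\hat b_t|^2\le400\lambda^2\Gamma.\tag{12}$$

*Step 5: summation.* The constant $\xi_t$ cancels in the regret. Combining (10), (11) and (12) over one phase gives
$$\frac1m\sum_{i=1}^m\mathbb E\sum_t[g_t(p_t)-g_t(z_i)]\ge\frac{\lambda N}5+\lambda\Gamma\Big(\frac1{10}-\frac{1200N\lambda^2}m\Big)=\frac{\lambda N}5.$$
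The sum over all phases is at least
$$\frac{L\lambda N}5\ge\frac{L\sqrt{mN}}{550}\ge\frac{\sqrt{mLT/2}}{550}.$$
Some index $i$ and some value of $(b_1,\dots,b_L)$ do at least as well as this average. Once they are fixed, $z_i$ is a deterministic point and (4) is a valid adaptive adversary. The bound therefore applies to the pseudo-regret. □

### Proof of Proposition 5

*Step 1: discretization.* Apply Bernstein's inequality in each coordinate. It shows that every $p\in Q$ has a point $a\in G$ with $|g(p)-g(a)|\le kn\pi/(2M)$ for all $g\in\mathcal G$. Restricting the comparator to $G$ thus changes the pseudo-regret by at most $k\pi\nu/2$. Also $|G|\le\bar d\,(3T/\nu)^k$, so $(|G|/\bar d)^\alpha\le e$.

*Step 2: the estimator.* Fix a round, and condition on the past and on $g_t$. Let $\kappa(a)=f(a)^{\mathrm T}\Sigma_t^{-1}f(a)$. Then $\tilde g_t(a)$ has mean $g_t(a)$ and second moment at most $\kappa(a)$.

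Lemma 1 gives $\kappa\le\bar d/\gamma$. The numbers $\tau(a)=\pi_t(a)\kappa(a)$ lie in $[0,1]$ and sum to $d\le\bar d$, and $w_t\kappa\le2\tau$. By Hölder's inequality,
$$\sum_aw_t(a)^{1+\alpha}\kappa(a)\le2\sum_a\tau(a)^{1-\alpha}w_t(a)^\alpha\le2\bar d^{\,1-\alpha}.\tag{13}$$
By Cauchy–Schwarz and $\alpha\le\frac12$,
$$|\tilde g_t(a)|\le(\kappa(a)\bar d/\gamma)^{1/2}\le\kappa(a)^\alpha(\bar d/\gamma)^{1-\alpha}.$$
Hence
$$\eta\,w_t(a)^\alpha|\tilde g_t(a)|\le2\eta\,\bar d^{\,1-\alpha}/\gamma=1.\tag{14}$$

*Step 3: the regularizer.* Let $D_F$ be the Bregman divergence of $F$. The standard bound for following the regularized leader (Lattimore and Szepesvári 2020, Theorem 28.5) states that, for every probability vector $w$,
$$\sum_t\langle w_t-w,\tilde g_t\rangle\le\frac{F(w)-F(w_1)}\eta+\frac1\eta\sum_t\big[\langle w_t-w_{t+1},\eta\tilde g_t\rangle-D_F(w_{t+1},w_t)\big].$$
Since $w_1$ is uniform and $F\le0$, the first term is at most $2|G|^\alpha/(\alpha\eta)\le8ek\Lambda\bar d/\gamma$.

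To bound a bracket, consider one coordinate, with weight $x=w_t(a)>0$. Put
$$\chi(z)=\sup_{v>0}\,[z(x-v)-D_F(v,x)].$$
For $|z|x^\alpha\le1$, the supremum is attained at $v(z)=x(1+\alpha zx^\alpha)^{-1/\alpha}$, and $v(z)\le(1-\alpha)^{-1/\alpha}x\le4x$. We have $\chi(0)=\chi'(0)=0$ and $\chi''=v^{1+\alpha}\le8x^{1+\alpha}$. Thus $\chi(z)\le4z^2x^{1+\alpha}$.

By (14), this applies with $z=\eta\tilde g_t(a)$. By (13), each bracket divided by $\eta$ then has expectation at most $8\eta\bar d^{\,1-\alpha}=4\gamma$.

*Step 4: summation.* Drawing from $\pi_t$ instead of $w_t$ costs at most $2\gamma$ per round. Since the estimates are conditionally unbiased, the pseudo-regret is at most
$$6\gamma T+\frac{8ek\Lambda\bar d}\gamma+\frac{k\pi\nu}2.$$
As $\bar d\le2^k\nu$ and $\nu\le T$, this is $O_k(\sqrt{\nu T\Lambda})$. □
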